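# One Broadcast per Frame Limits Uncoded Wireless Federated Learning: The Optimal Convergence Exponent with Near and Far Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wireless federated learning system is considered in which $N$ workers upload uncoded, normalized vectors over orthogonal fading channels, and the server returns one reliable broadcast per frame. The fastest convergence attainable by any uncoded algorithm is determined. Let $S$ be the sum of the effective uplink signal-to-noise ratios (SNRs). The mean squared gradient norm is shown to decay no faster than $(1+S)^{-K/N}$ over $K$ frames, up to a factor independent of $K$. For equal SNRs and isotropic quadratic losses, this rate is attained for every $N$. For smooth strongly convex losses with a fixed condition number and SNRs in a fixed range, the optimal exponent is $(\ln S+o(1))/N$. Thus the linear speedup in the number of workers is transient, and additional workers eventually slow convergence down. The optimal algorithm superposes the errors of near and far workers in each broadcast. It attains the arithmetic mean of the SNRs, whereas time-shared feedback is limited by their geometric mean.

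## Nomenclature

| Symbol | Definition |
|---|---|
| $N$, $K$, $d$ | Numbers of workers and frames, and model dimension |
| $s_n$, $s$, $S$ | Effective SNR of worker $n$, minimum SNR, and sum of SNRs |
| $L$, $\mu$, $\kappa$ | Smoothness, strong convexity, and $L/\mu$ |
| $G$ | Bound on the initial squared local gradients |
| $R_K(\kappa)$, $\chi(\kappa)$ | Minimax error and its exponent |
| $x_{n,k}$, $\hat x_{n,k}$, $b_k$ | Uploaded, received, and broadcast vectors |
| $r_n$ | Reference vector shared by the server and worker $n$ |

## I. Introduction

Dong et al. [1] study a wireless federated learning (WFL) system with an asymmetric frame. Each worker has its own uplink, which avoids the near–far effect of over-the-air aggregation, while all workers share one downlink vector. Their PCA-WFL and PCA-AWFL algorithms have a linear speedup in $N$ and an error-floor term that depends on the differences between local gradients.

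In this system the uplink error is proportional to the uploaded vector. A worker that knew the server's estimate of its gradient could therefore upload only the small difference. However, there are $N$ such estimates and only one broadcast. We ask *how fast any uncoded algorithm can converge in this frame, and how the answer depends on the number and locations of the workers.*

**Related works and motivations.** The guarantees for noisy uplinks in [1]–[4] concern particular algorithms and decay polynomially in $K$. Jha, Mayekar, and Tyagi [5] prove lower bounds for analog optimization with stochastic gradients over a single link, where feedback is not shared.

Repeatedly sending the receiver's error is due to Elias [6] and to Schalkwijk and Kailath [7]. Partial feedback on one link is studied in [8]. Linear feedback codes for the multiple-access channel [9], [10] feed back the entire channel output. Wu, Minero, and Wigger [11] show that linear feedback rates for a common message vanish as the number of *receivers* grows. Closest to our converse, Jin et al. [12] characterize time-invariant linear coding over parallel Gaussian channels, where the number of unstable source modes limits the usable subchannels. They have one encoder and full feedback. We have $N$ separate, time-varying encoders and feedback of dimension $N$ times smaller than the channel output. We know of no earlier determination of the exponent in this setting.

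Several of our tools are borrowed. Determinant bounds for feedback follow Cover and Pombra [13]. Reference vectors and gradient differences are used as in DIANA [14] and SARAH [15]. Acceleration under state-dependent noise is known [16]. Our superposition is a deadbeat observer whose modulation generalizes the roots of unity in Kramer's code [9].

**Contributions.**

- We prove a finite-time converse for all uncoded algorithms (Theorem 1). A second converse allows nonlinear servers and adaptation to the fading (Theorem 2).
- We find the exact exponent for equal SNRs and isotropic quadratics (Theorem 3). With Nesterov's momentum, its order is attained for condition numbers up to $N^c$, for any $c<2$ (Theorem 4).
- For general smooth strongly convex losses and unequal SNRs, we prove that the exponent is $(\ln S+o(1))/N$. Time-shared feedback falls short of this value (Theorem 5).

**Organization and notations.** Sections II and III give the preliminaries and the model. Section IV states the results, Section V evaluates them, and Section VI concludes. Proofs are in the appendices.

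We write $[\![u]\!]=(\mathbb E\|u\|^2)^{1/2}$ and $S_{\mathcal W}=\sum_{n\in\mathcal W}s_n$. The dimension $d$ is even, and we identify $\mathbb R^d$ with $\mathbb C^{d/2}$, so that vectors can be multiplied by complex scalars.

## II. Preliminaries

### A. Truncated Channel Inversion

In [1], worker $n$ normalizes a vector $x$ and inverts the Rayleigh coefficients whose magnitude exceeds $h_0>0$. After gradient alignment, the server obtains

$$\hat x=c_n\mathbb 1\odot x+\|x\|\,z/\rho .$$

Here $\mathbb 1$ marks the scheduled channels, $c_n=\exp(\delta_n^\alpha h_0^2)$, $\delta_n$ is the distance, $\alpha$ is the pathloss exponent, and $z\sim\mathcal N(0,\sigma^2I)$. The factor $\rho$ meets the power budget $p_0$. By [1, App. B], $\mathbb E\rho^{-2}=p_0^{-1}c_n^2\delta_n^\alpha E_1(\delta_n^\alpha h_0^2)$, where $E_1$ is the exponential integral. Hence, conditionally on the past,

$$\mathbb E\hat x=x,\qquad \mathbb E\|\hat x-x\|^2=\frac{\|x\|^2}{s_n},\qquad \frac1{s_n}:=c_n-1+\frac{d\sigma^2}{p_0}c_n^2\delta_n^\alpha E_1(\delta_n^\alpha h_0^2).\tag{1}$$

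The errors of different workers are conditionally independent. Apart from Theorem 2, we use only these properties. In particular, the average $\bar x$ of $j$ uploads of $x$ satisfies $[\![\bar x-x]\!]^2=[\![x]\!]^2/(js_n)$.

### B. Smooth Convex Losses

Let each $f_n$ be convex with an $L$-Lipschitz gradient, and let $w^*$ minimize $f=\frac1N\sum_nf_n$, with value $f^*$. Averaging the co-coercivity inequality [17, Thm. 2.1.5] gives

$$D(w)^2:=\frac1N\sum_n\|\nabla f_n(w)-\nabla f_n(w^*)\|^2\le 2L(f(w)-f^*).\tag{2}$$

In particular, $\|\nabla f(w)\|^2\le2L(f(w)-f^*)$.

## III. System Model and Problem Description

### A. Problem Description

The server minimizes $f$ from the initial model $0$ under the following conditions.

**Condition 1.** Each $f_n$ is convex, has an $L$-Lipschitz gradient, and satisfies $\|\nabla f_n(0)\|^2\le G$.

**Condition 2.** The function $f$ is $\mu$-strongly convex, with $\mu=L/\kappa$.

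For every $\kappa\ge1$, this class contains the isotropic quadratics

$$f_n(w)=\tfrac L2\|w\|^2-a_n^\top w,\qquad \|a_n\|^2\le G.\tag{3}$$

For $\kappa=1$ it contains nothing else, up to additive constants. Indeed, the functions $\frac L2\|w\|^2-f_n$ are then convex with a concave sum, and so are affine. The losses (3) also satisfy the conditions of [1], so our lower bounds apply to its non-convex class.

### B. Uncoded Algorithms

In frame $k$, each worker uploads one vector $x_{n,k}$ through (1). The server then broadcasts one vector $b_k\in\mathbb R^d$ without error. After $K$ frames it outputs $\hat w$. An algorithm is *uncoded* if the following hold.

1. A worker forms vectors by finitely many linear combinations and local gradient evaluations, starting from $0$ and the past broadcasts.
2. Each broadcast, and the output, is a linear combination of the vectors received so far.
3. The scalar coefficients are fixed in advance. They may depend on $n$, $k$, $K$, and all system parameters.

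This class includes PCA-WFL, PCA-AWFL, arbitrary stepsize and momentum schedules, local steps, and control variates. Define

$$R_K(\kappa)=\inf_{\text{uncoded}}\ \sup_{f_1,\dots,f_N}\mathbb E\|\nabla f(\hat w)\|^2,\qquad \chi(\kappa)=\liminf_{K\to\infty}-\frac1K\ln R_K(\kappa),$$

where the supremum is over losses satisfying Conditions 1 and 2.

## IV. Algorithm Design and Convergence Analysis

### A. The Limit Imposed by One Broadcast

On (3), all $NK$ uploads are combinations of only $N+K-1$ vectors: the $a_n$ and the first $K-1$ broadcasts. The next lemma turns this count into a bound.

Take $a_n=\pm\sqrt G\,v$, with independent uniform signs and a fixed unit vector $v$. Let $e_n$ be the error of the best estimate of $a_n$, in mean square, among linear combinations of the received vectors.

**Lemma 1.** Every uncoded algorithm satisfies $\mathbb E\|\nabla f(\hat w)\|^2\ge N^{-2}\sum_n[\![e_n]\!]^2$. If the uploads of a set $\mathcal W$ of workers involve at most $J$ broadcasts in total, then

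$$\prod_{n\in\mathcal W}\frac{[\![e_n]\!]^2}{G}\ \ge\ \Big(1+\frac{KS_{\mathcal W}}{|\mathcal W|+J}\Big)^{-(|\mathcal W|+J)}.$$

*Proof:* See Appendix A.

**Theorem 1.** For every $\kappa\ge1$ and every nonempty $\mathcal W$, with $m=|\mathcal W|+K-1$,

$$R_K(\kappa)\ge\frac{G|\mathcal W|}{N^2}\Big(1+\frac{KS_{\mathcal W}}m\Big)^{-m/|\mathcal W|}.\tag{4}$$

Consequently,

$$\chi(\kappa)\le\min_{\mathcal W}\frac{\ln(1+S_{\mathcal W})}{|\mathcal W|}\le\frac{\ln(1+S)}N.\tag{5}$$

*Proof:* Apply Lemma 1 with $J=K-1$ and the arithmetic–geometric mean (AM–GM) inequality. ∎

The middle term of (5) is the symmetric capacity of a *single* complex Gaussian multiple-access channel without feedback. Thus the shared downlink imposes multiple-access constraints even though the uplinks are orthogonal.

For SNRs in a fixed range and $K\le N/\ln N$, the bound (4) is of order $G/(NK)$. Plain repetition attains this order on (3), which is the linear speedup. For large $K$, however, (5) is only of order $(\ln N)/N$.

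The bottleneck persists in a much larger class of *adaptive* algorithms on (3), defined as follows.

- All fading coefficients are known to everyone in advance.
- Each frame opens with an error-free public control message taking at most $2^{NB}$ values. The server and each worker contribute arbitrary functions of what they know.
- The server then observes $A_{n,k}a_n+\sum_{j<k}A_{n,k,j}b_j+z_{n,k}$ from worker $n$, with independent $z_{n,k}\sim\mathcal N(0,\sigma^2I)$. The $d\times d$ matrices are arbitrary functions of the fading and of the control messages so far.
- The broadcasts and the output are arbitrary measurable functions of the server's observations.

**Theorem 2.** Let the $a_n\sim\mathcal N(0,(G/d)I)$ be independent. Suppose that the expected received signal energy, summed over workers, is at most $d\sigma^2\bar S$ in each frame. Then every adaptive algorithm satisfies

$$\mathbb E\|\nabla f(\hat w)\|^2\ge\frac GN\,4^{-KB/d}\,\big[e(1+\bar S)\big]^{-(N+K-1)/N}.$$

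*Proof:* See Appendix B.

The largest of $d$ Rayleigh power gains has mean at most $\delta_n^{-\alpha}(1+\ln d)$. Hence $\bar S=p_0(1+\ln d)\sum_n\delta_n^{-\alpha}/(d\sigma^2)$ is valid for every power control. Theorem 2 covers server-side Adam, retransmission of truncated coordinates, and normalization factors sent with $B$ bits. Its exponent is at most $(1+\ln(1+\bar S))/N+(2B\ln2)/d$.

### B. Round-Robin Feedback

For (3), let worker $n$ keep uploading $a_n-r_n$. In frames $k\equiv n \pmod N$, the server refines $r_n$ and broadcasts it.

**Theorem 3.** For all $N$ and $K$, $R_K(1)\le G(1+Ns)^{-K/N}$. If all SNRs equal $s$, then

$$\frac{G}{N(1+Ns)}\le R_K(1)\,(1+Ns)^{K/N}\le G,\qquad\text{and so}\qquad \chi(1)=\frac{\ln(1+Ns)}N .$$

*Proof:* See Appendix C.

This exponent strictly decreases with $N$. With a private broadcast for each worker, the case $N=1$ would apply to each link and give $\ln(1+s)$. The loss is therefore caused by the downlink.

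### C. General Losses via Nesterov's Momentum

For general losses, the local gradients move with the model, and the model also needs the downlink. For $N\ge3$, set

$$T=\lceil N/\ln^2N\rceil,\qquad \theta=\frac{4\ln N}T,\qquad \eta=\frac{\theta^2}\mu,\qquad \beta=\frac{1-\theta}{1+\theta}.$$

A *momentum phase* starts from a common model $u_0=v_0=w$ and lasts $T$ frames. In step $t$, worker $n$ uploads $\nabla f_n(v_t)-r_n$. The server adds $r_n$ back, averages over the workers, and broadcasts the result $\hat\nabla_t$. Everyone then computes

$$u_{t+1}=v_t-\eta\hat\nabla_t,\qquad v_{t+1}=(1+\beta)u_{t+1}-\beta u_t.\tag{6}$$

The phase returns $u_T$. Write $F(w)=2L\,\mathbb E[f(w)-f^*]$.

**Lemma 2.** Suppose that $\theta^2\kappa\le1$ and $60\theta\kappa\le Ns$. With $X=\frac1N\sum_n[\![\nabla f_n(w)-r_n]\!]^2$,

$$F(u_T)\le\varepsilon_N\,(F(w)+X),\qquad \varepsilon_N:=\frac2{N^2}+\frac{12\theta\kappa}{Ns}.$$

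*Proof:* See Appendix D.

**Algorithm 1 (round-robin accelerated WFL).** Set $w_0=0$ and $r_n=0$, and upload $\nabla f_n(0)$ for $N$ frames. In stage $j=1,2,\dots$, let $x_n=\nabla f_n(w_{j-1})-r_n$ and proceed as follows.

1. Run a momentum phase from $w_{j-1}$ to obtain $w_j$.
2. For $T$ frames, worker $n$ uploads the drift $\Delta_n=\nabla f_n(w_j)-\nabla f_n(w_{j-1})$. The server forms the average $\bar\Delta_n$.
3. Run $N$ more frames, in the first $n$ of which worker $n$ uploads $x_n$. Together with $N-n$ earlier copies, these give an average $\bar x_n$ of $N$ copies.
4. In the $n$th of these frames, the server broadcasts $r_n\leftarrow r_n+\bar x_n+\bar\Delta_n$. In the remaining $N-n$ frames, worker $n$ uploads its new error $\nabla f_n(w_j)-r_n$.

**Theorem 4.** Assume the hypotheses of Lemma 2 and $Ns\ge1$. After $N+j(N+2T)$ frames, Algorithm 1 satisfies

$$\mathbb E\|\nabla f(w_j)\|^2\le(1+\kappa)Gq^j,\qquad q=\frac1{Ns}\Big(1+\frac{192\kappa\ln^5N}N\Big)+\frac{8\ln^2N}{N^2}.$$

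*Proof:* See Appendix E.

Let the SNRs lie in a fixed range and let $N\to\infty$. For fixed $\kappa$, Theorem 4 gives $N\chi(\kappa)\ge\ln(Ns)-o(1)$. For $\kappa\le N^c$ with $1\le c<2$, it gives $N\chi(\kappa)\ge(2-c-o(1))\ln N$. By (5), the exponent has order $(\ln N)/N$ throughout this range, and no momentum schedule can improve that order.

### D. Superposed Feedback for Near and Far Workers

Theorem 4 involves the weakest SNR, whereas (5) involves the sum. To close the gap, we let one broadcast serve $g$ workers with different SNRs.

**Lemma 3.** Let $g\ge2$, and let $\pi_1,\dots,\pi_g\ge\pi_0>0$ sum to one. There are distinct nonzero $\lambda_1,\dots,\lambda_g\in\mathbb C$ such that

$$\sum_i\pi_i\lambda_i^t=0\quad(1\le t<g),\qquad \Big|\sum_i\pi_i\lambda_i^g\Big|=\prod_i|\lambda_i|=1.\tag{7}$$

The numbers $|\ln|\lambda_i||$ and the entries of the inverse of $V=(\pi_i\lambda_i^t)_{t,i=1}^g$ are bounded in terms of $g$ and $\pi_0$.

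*Proof:* See Appendix F.

Suppose that the members of a group have errors $x_i$, each equal to a local gradient minus $r_i$, and deterministic scales $\omega_i\in\mathbb C\setminus\{0\}$. Given estimates $\bar x_i$ of the $x_i$, one *round* broadcasts $b$ and updates

$$b=\sum_i\pi_i\bar x_i/\omega_i,\qquad r_i\leftarrow r_i+\omega_ib,\qquad \omega_i\leftarrow\lambda_i\omega_i.\tag{8}$$

Put $y_i=x_i/\omega_i$ and $\phi_t(y)=\sum_i\pi_i\lambda_i^ty_i$. The round maps $y_i$ to $y_i^+=(y_i-b)/\lambda_i$. By (7),

$$\phi_t(y^+)=\phi_{t-1}(y)\quad(2\le t\le g),\qquad \phi_1(y^+)=-\zeta,\qquad \zeta:=\sum_i\pi_i\frac{\bar x_i-x_i}{\omega_i}.\tag{9}$$

The errors thus form a shift register into which only $\zeta$ enters. When $\pi_i$ is proportional to the SNR of member $i$, the variance of $\zeta$ is governed by the *sum* of the SNRs.

**Theorem 5.** Fix $\kappa\ge1$ and $0<s_{\rm lo}\le s_{\rm hi}$. As $N\to\infty$, uniformly over $s_1,\dots,s_N\in[s_{\rm lo},s_{\rm hi}]$,

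$$\chi(\kappa)=\frac{\ln S+o(1)}N .$$

In contrast, suppose that each broadcast is used by at most one worker. Then, even for $\kappa=1$, the exponent is at most $(\ln(N\tilde s)+o(1))/N$, where $\tilde s$ is the geometric mean of the SNRs.

*Proof:* See Appendix G.

To this precision, workers at different distances converge as if each had the average SNR $S/N$. Near workers compensate for far workers, although no worker hears another's uplink.

**Remark 1 (Role of PCA).** By (1), dividing $d$ by a factor $\varphi\ge1$ multiplies $S$ by at most $\varphi$. Dimension reduction therefore raises the bound $\ln(1+S)/N$ by at most $(\ln\varphi)/N$.

## V. Numerical Results

We evaluate the formulas above; no training experiments are reported. For equal SNRs $s=10$, Theorem 3 gives the following exact asymptotic rates, rounded.

| $N$ | 1 | 6 | 12 | 100 | 1000 |
|---|---|---|---|---|---|
| $\chi(1)$ | 2.40 | 0.685 | 0.400 | 0.0691 | 0.00921 |
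| Frames per tenfold error reduction | 0.96 | 3.4 | 5.8 | 33 | 250 |

If half of the workers have SNR $100$ and half have SNR $1$, the arithmetic and geometric means are $50.5$ and $10$. By Theorem 5, superposed feedback is then worth at least $7.0$ dB of effective SNR over time-shared feedback as $N\to\infty$. The $o(1)$ term in our proof vanishes slowly, so this is not a prediction for small systems.

## VI. Concluding Remarks

With orthogonal uncoded uplinks and one broadcast per frame, exponential convergence is possible, and its optimal exponent is $(\ln S+o(1))/N$. The limit arises because each broadcast adds only one direction to the span of the uploads. Our algorithms assume strong convexity and exact local gradients. The exact exponent for unequal SNRs at finite $N$ remains open, as does the behavior when $\kappa$ approaches $N^2$.

## Appendix A: Proof of Lemma 1

Normalize $G=1$ and use the inner product $\mathbb E[u^*v]$. On (3), every upload has the form

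$$x_{n,k}=\alpha_{n,k}a_n+(\text{a combination of earlier broadcasts}),$$

with deterministic coefficients. Discard the uploads that vanish almost surely. For $i=(n,k)$, put $\xi_i=\hat x_i-x_i$. Rescale each upload so that $[\![\xi_i]\!]=1$ and $[\![x_i]\!]^2=s_n$. By (1), the $a_n$ and $\xi_i$ together are orthonormal.

Let $u_i=\alpha_ia_n+\xi_i$. By induction on $k$, the received vectors and the $u_i$ of the first $k$ frames span the same space. The spaces $\mathcal H_n=\operatorname{span}(a_n,\xi_{n,1},\xi_{n,2},\dots)$ are mutually orthogonal, and $u_{n,k}\in\mathcal H_n$. Hence $e_n\in\mathcal H_n$ is the residual of $a_n$ after projection onto the $u_{n,k}$. Since $\nabla f(\hat w)=L\hat w-\frac1N\sum_na_n$, the first claim follows.

Let $I$ index the uploads of $\mathcal W$. Let $x_i'$ be the projection of $x_i$ onto $\bigoplus_{n\in\mathcal W}\mathcal H_n$, and put $v_i=x_i'+\xi_i$ for $i\in I$. Each $v_i$ equals $u_i$ plus a combination of $u_j$, $j\in I$, from earlier frames. Unit triangular transformations preserve Gram determinants. With all families restricted to $\mathcal W$, we obtain

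$$\det\operatorname{Gram}(v)\prod_{n\in\mathcal W}[\![e_n]\!]^2=\det\operatorname{Gram}(u,a)=\det\operatorname{Gram}(\xi,a)=1.\tag{10}$$

The $x_i'$ span a space of dimension $m'\le|\mathcal W|+J$. If $m'=0$, then $\det\operatorname{Gram}(v)=1$ and we are done. Otherwise, choose a unitary matrix $U$ with $(Ux')_i=0$ for $i>m'$. For these indices, $[\![(Uv)_i]\!]=[\![(U\xi)_i]\!]=1$.

Since $x_i'\perp\xi_i$, we also have $\sum_i[\![v_i]\!]^2\le|I|+KS_{\mathcal W}$. The first $m'$ squared norms of $Uv$ therefore sum to at most $m'+KS_{\mathcal W}$. The Hadamard and AM–GM inequalities give

$$\det\operatorname{Gram}(v)\le(1+KS_{\mathcal W}/m')^{m'}.$$

The right side increases with $m'$, and (10) completes the proof. ∎

## Appendix B: Proof of Theorem 2

Normalize $\sigma=1$. Let $\Gamma$ collect the control messages, and let $Y$ and $z$ stack the received signals and noises. All information quantities are conditioned on the fading.

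Given $\Gamma$, the vector $Y-z$ is a fixed linear function of $(a_1,\dots,a_N,b_1,\dots,b_{K-1})$. It thus lies in a subspace of dimension at most $m=d(N+K-1)$. Let $\Pi$ be the orthogonal projector onto this subspace.

Given $a$, the density of $(\Gamma,Y)$ at the realized point is the standard Gaussian density of $z$. Mutual information is bounded by the expected log-likelihood ratio against any fixed output law. Choose the law under which $\Gamma$ is uniform and $Y\sim\mathcal N(0,I+\bar S\Pi)$. Then

$$2I(a;\Gamma,Y)\le2KNB\ln2+m\ln(1+\bar S)+\mathbb E\big[Y^\top(I+\bar S\Pi)^{-1}Y-\|z\|^2\big].$$

Because $(I-\Pi)Y=(I-\Pi)z$,

$$Y^\top(I+\bar S\Pi)^{-1}Y=\frac{\|Y\|^2+\bar S\|(I-\Pi)z\|^2}{1+\bar S}\le\frac{\|Y\|^2+\bar S\|z\|^2}{1+\bar S}.$$

Each signal is independent of the noise in its own frame, so $\mathbb E\|Y\|^2-\mathbb E\|z\|^2\le dK\bar S\le m\bar S$. Therefore

$$2I(a;\Gamma,Y)\le2KNB\ln2+m\ln\big(e(1+\bar S)\big).\tag{11}$$

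For fixed observations, the broadcasts are fixed and the likelihood factorizes over $a_1,\dots,a_N$. These vectors are thus independent under the posterior. The minimum mean squared error of their average is $N^{-2}$ times the sum of their individual errors. By the Gaussian rate–distortion bound [18, Ch. 10], this sum is at least $NG\exp(-2I(a;\Gamma,Y)/(Nd))$. Substituting (11) proves the theorem. ∎

## Appendix C: Proof of Theorem 3

Start from $r_n=0$. At the turn of worker $n$, let $\bar x_n$ average the $j\le N$ copies of $x_n=a_n-r_n$ received since the last update. Add $\frac{js}{1+js}\bar x_n$ to $r_n$. By (1), this multiplies $[\![x_n]\!]^2$ by at most

$$\frac{1+js}{(1+js)^2}=\frac1{1+js}\le(1+Ns)^{-j/N},$$

where the last step uses the concavity of the logarithm.

After frame $K$, the server applies the same update to all unused copies. For each worker, the values of $j$ then sum to $K$. The output $\hat w=\sum_nr_n/(NL)$ gives the upper bound by convexity. The lower bound follows from (4) with $|\mathcal W|=N$ and $K/m\le1$. ∎

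## Appendix D: Proof of Lemma 2

Put $\tilde u_t=v_t+(v_t-u_t)/\theta$. Then (6) gives

$$\tilde u_{t+1}=p_t-\frac\theta\mu\hat\nabla_t,\qquad p_t:=(1-\theta)\tilde u_t+\theta v_t .$$

Let $\Psi_t=f(u_t)-f^*+\frac\mu2\|\tilde u_t-w^*\|^2$. Write $\nabla_t=\nabla f(v_t)$, and let $\sigma_t^2$ be the conditional variance of $\hat\nabla_t$. Since $\eta L=\theta^2\kappa\le1$,

$$\mathbb E_tf(u_{t+1})\le f(v_t)-\tfrac\eta2\|\nabla_t\|^2+\tfrac\eta2\sigma_t^2,$$

$$\mathbb E_t\tfrac\mu2\|\tilde u_{t+1}-w^*\|^2=\tfrac\mu2\|p_t-w^*\|^2-\theta\nabla_t^\top(p_t-w^*)+\tfrac\eta2\big(\|\nabla_t\|^2+\sigma_t^2\big).$$

We have $\theta(p_t-w^*)=\theta(v_t-w^*)+(1-\theta)(v_t-u_t)$. Add the two displays and use

- $\nabla_t^\top(v_t-w^*)\ge f(v_t)-f^*+\frac\mu2\|v_t-w^*\|^2$,
- $\nabla_t^\top(v_t-u_t)\ge f(v_t)-f(u_t)$,
- $\|p_t-w^*\|^2\le(1-\theta)\|\tilde u_t-w^*\|^2+\theta\|v_t-w^*\|^2$.

This yields $\mathbb E_t\Psi_{t+1}\le(1-\theta)\Psi_t+\eta\sigma_t^2$.

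Next, $\|v_t-u_t\|\le\theta(\|\tilde u_t-w^*\|+\|u_t-w^*\|)$. By (2), strong convexity, and $\theta^2\kappa\le1$,

$$D(v_t)\le D(u_t)+L\|v_t-u_t\|\le\sqrt{2L}\Big(2\sqrt{f(u_t)-f^*}+\sqrt{\tfrac\mu2}\,\|\tilde u_t-w^*\|\Big)\le\sqrt{10L\Psi_t}.$$

Let $W_t=2L\,\mathbb E\Psi_t$. Splitting $\nabla f_n(v_t)-r_n$ at $\nabla f_n(w^*)$ and $\nabla f_n(w)$ gives $\mathbb E\sigma_t^2\le\frac3{Ns}(5W_t+F(w)+X)$. Since $60\theta\kappa\le Ns$,

$$W_{t+1}\le(1-\theta/2)W_t+\frac{6\theta^2\kappa}{Ns}(F(w)+X).$$

Iterate this inequality, using $W_0\le2F(w)$, $e^{-\theta T/2}=N^{-2}$, and $F(u_T)\le W_T$. ∎

## Appendix E: Proof of Theorem 4

Let $F_j=F(w_j)$, and let $X_j=\frac1N\sum_n[\![x_n]\!]^2$ at the start of stage $j$. The new error of worker $n$ is $(x_n-\bar x_n)+(\Delta_n-\bar\Delta_n)$. Its two terms consist of noise from different frames and are orthogonal. By (2), $\frac1N\sum_n[\![\Delta_n]\!]^2\le2(F_j+F_{j-1})$. Hence

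$$X_{j+1}\le\frac{X_j}{Ns}+\frac{2(F_j+F_{j-1})}{Ts}.$$

Put $Z_j=X_j+\frac{2N}TF_{j-1}$. Since $T\le N$, Lemma 2 gives $F_j\le\varepsilon_NZ_j$. With $Ns\ge1$,

$$Z_{j+1}\le\frac{Z_j}{Ns}+\frac{4N}TF_j\le\Big(\frac1{Ns}+\frac{4N\varepsilon_N}T\Big)Z_j\le qZ_j .$$

The last step uses $N/T\le\ln^2N$ and $\theta\le4\ln^3N/N$. Finally, $X_1\le G$, $F_0\le\kappa G$, and $\mathbb E\|\nabla f(w_j)\|^2\le F_j\le\frac T{2N}Z_{j+1}$. ∎

## Appendix F: Proof of Lemma 3

Any $g-1$ homogeneous polynomials of positive degree in $g$ complex variables have a common nonzero root [19, Thm. I.7.2]. Let $\lambda$ be such a root of the equations $\sum_i\pi_i\lambda_i^t=0$, $1\le t<g$.

Suppose that its coordinates take exactly $p<g$ distinct nonzero values. The first $p$ equations then form an invertible Vandermonde system. They force the total weight of each value to vanish, which is impossible. Thus the coordinates are distinct and nonzero, and we may rescale them so that $\prod_i|\lambda_i|=1$.

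For $Q(x)=\prod_i(x-\lambda_i)$, we have $0=\sum_i\pi_iQ(\lambda_i)=\sum_i\pi_i\lambda_i^g+Q(0)$. This proves (7).

The solutions $(\pi,\lambda)$ with $\pi_i\ge\pi_0$ and $\|\lambda\|=1$ form a compact set. On it, the coordinates of $\lambda$ are distinct and nonzero. The rescaled $\lambda$ and $V^{-1}$ are therefore continuous on this set, which gives the bounds. ∎

## Appendix G: Proof of Theorem 5

The upper bound on $\chi$ is (5). For achievability, fix $g\ge2$ and $0<\epsilon<1$. Constants $C$ depend only on $g,\epsilon,\kappa,s_{\rm lo},s_{\rm hi}$, and $N$ is large in terms of these. In particular, Lemma 2 applies with $\varepsilon_N\le C\ln^3N/N^2$.

**Step 1: Groups.** Let $\tau=\lceil N/g\rceil$. Add $g\tau-N$ virtual workers with SNR $s_{\rm hi}$ and zero gradients. The server simulates them without noise and omits them from momentum phases.

Sort the workers by SNR and cut the list into $g$ *classes* of size $\tau$. Let $\underline s_i$ be the least SNR in class $i$, and set

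$$P=\tau\sum_i\underline s_i,\qquad \pi_i=\frac{\tau\underline s_i}P\ge\frac{s_{\rm lo}}{gs_{\rm hi}}.$$

Every SNR in class $i<g$ is at most $\underline s_{i+1}$. Hence

$$P\ge S-\tau s_{\rm hi}\ge S\Big(1-\frac{2s_{\rm hi}}{gs_{\rm lo}}\Big).\tag{12}$$

Form $\tau$ *groups*, each with one member from every class, and take the $\lambda_i$ from Lemma 3. If each $\bar x_i$ in (8) averages $\tau$ copies, then

$$[\![\zeta]\!]^2\le\sum_i\frac{\pi_i^2[\![y_i]\!]^2}{\tau\underline s_i}\le\frac{\max_i[\![y_i]\!]^2}P.\tag{13}$$

**Step 2: Contraction over $g$ rounds.** By (7), $V$ maps the all-ones vector to a unit-modulus multiple of the last basis vector. The last column of $V^{-1}$ thus has entries of modulus one. For a constant $A\ge1$,

$$[\![y_i]\!]\le[\![\phi_g(y)]\!]+A\sum_{t<g}[\![\phi_t(y)]\!].\tag{14}$$

Put $\gamma=\epsilon/(gA)$ and define the norm $\mathcal N(y)=\max_t\gamma^{t-g}[\![\phi_t(y)]\!]$. Then

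$$\max_i[\![y_i]\!]\le(1+\epsilon)\mathcal N(y),\qquad \mathcal N(y)\le C\max_i[\![y_i]\!].$$

Let $\varrho=(1+2\epsilon)P^{-1/2}$, so that $\varrho\le\gamma^g$ for large $N$.

*Claim.* Suppose that $\mathcal N(y)\le\nu$, that the first round has $[\![\zeta]\!]\le\varrho\nu$, and that the next $g-1$ rounds use $\tau$ copies each. Then $\mathcal N(y)\le\varrho\nu$ after these $g$ rounds.

To prove this, consider the list

$$\nu,\ \gamma\nu,\ \dots,\ \gamma^{g-1}\nu,\ \varrho\nu,\ \gamma\varrho\nu,\ \dots,\ \gamma^{g-1}\varrho\nu .$$

Each term is at most $\gamma$ times its predecessor. We show that, after $t$ rounds, terms $t+1,\dots,t+g$ bound $[\![\phi_g]\!],\dots,[\![\phi_1]\!]$, respectively. The hypotheses and (9) give this for $t=0,1$. If it holds for some $1\le t<g$, then (14) gives $[\![y_i]\!]\le(1+\epsilon)\gamma^t\nu$. By (13), the next round has $[\![\zeta]\!]\le\gamma^t\varrho\nu$, and (9) advances the induction. The case $t=g$ is the claim.

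**Step 3: Invariants.** The algorithm runs in stages. At the start of stage $j$, the errors are $x_n=\nabla f_n(w_{j-1})-r_n$, and all groups have the same scales $\omega_i$. Call $l_i=-\ln|\omega_i|^2$ the *level* of class $i$, and call $\max_il_i-\min_il_i$ the *spread*. Put $U_j=\max_i|\omega_i|^2$ and $F_j=F(w_j)$. We maintain:

- **(I1)** $\mathcal N(y)\le1$ in every group.
- **(I2)** The spread is at most $(1-\frac3{4g})\ln N$.
- **(I3)** $F_{j-1}\le N^{-1+1/(2g)}U_j$.

Initially $w_0=0$ and $r_n=0$. Equal, sufficiently large scales, depending only on the system parameters, satisfy all three invariants.

Each stage begins with a momentum phase that produces $w_j$. By Lemma 2, (I1), and (I3),

$$F_j\le C\,N^{-2}\ln^3N\;U_j.\tag{15}$$

Smoothness and strong convexity bound the drift $\Delta_n=\nabla f_n(w_j)-\nabla f_n(w_{j-1})$. With (I2), (I3), and (15),

$$[\![\Delta_n]\!]^2\le2\kappa(F_j+F_{j-1})\le4\kappa N^{-1/(4g)}\min_i|\omega_i|^2.\tag{16}$$

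The rest of the stage is of one of two types.

**Step 4: Superposition stages.** The workers upload $\Delta_n$ for $T$ frames. Then $g\tau$ frames follow, and group $p\in\{1,\dots,\tau\}$ performs its rounds in frames $p,p+\tau,\dots,p+(g-1)\tau$.

In the first $p$ frames, the members of this group upload their old errors $x_n$. Its first round uses $\bar x_n+\bar\Delta_n$ to estimate the new errors $x_n+\Delta_n$. From then until the end of the stage, the members upload their current errors. By (16), the new scaled errors have norm $\mathcal N$ at most $1+\epsilon$ before the first round.

If the preceding stage was also a superposition stage, it supplied $\tau-p$ copies of $x_n$, so $\bar x_n$ averages $\tau$ copies. By (13) and (16), the first round has

$$[\![\zeta]\!]\le(1+\epsilon)P^{-1/2}+CN^{-1/(8g)}T^{-1/2}\le\varrho .$$

The claim then applies with $\nu=1+\epsilon$. Otherwise, insert $T$ frames to upload $x_n$, and let $\bar x_n$ be their average. Then $[\![\zeta]\!]\le CT^{-1/2}$, and the claim applies with $\nu=C\ln N$.

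At the end of the stage, multiply all scales by $\varrho\nu$. This restores (I1). Since $\prod_i|\lambda_i|=1$, the mean level rises by $-2\ln(\varrho\nu)$. The spread rises by at most $C$.

**Step 5: Balancing stages.** Let $\Lambda=\ln(Ts_{\rm lo})=\ln N-2\ln\ln N+O(1)$, and suppose that the spread is below $\Lambda$. The $g-1$ gaps between consecutive sorted levels, together with $\Lambda$ minus the spread, sum to $\Lambda$. One of these $g$ numbers is at least $\Lambda/g$. If it is the last one, select no class. Otherwise, select the classes below that gap. In either case, raising the selected levels by $\Lambda$ leaves a spread of at most $(1-1/g)\Lambda$.

The workers upload their new errors for $T$ frames. For each member of a selected class, the server uses one frame to broadcast the average, which is added to that member's reference. This multiplies the member's mean squared error by at most $e^{-\Lambda}$.

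Multiply the selected scales by $e^{-\Lambda/2}$, and then multiply all scales by a constant $C\ge1$. By (16) and the norm comparisons in Step 2, this restores (I1).

**Step 6: The exponent.** An *epoch* consists of $M=\lceil\sqrt{\ln N}\rceil$ superposition stages followed by one balancing stage. During an epoch, the spread is at most $(1-1/g)\Lambda+CM$. For large $N$, this is below $\Lambda$ and satisfies (I2).

Every stage multiplies each $|\omega_i|^2$ by at least $1/(CN)$. Hence $U_{j+1}\ge U_j/(CN)$, and (15) restores (I3). All scales and selections are deterministic, so the algorithm is uncoded.

An epoch that selects $g'\le g$ classes lasts at most

$$M(g\tau+2T)+3T+g'\tau\le(M+g'/g)(g\tau+5T)$$

frames. Since $\Lambda\ge\ln P-C\ln\ln N$, it raises the mean level by at least

$$M(\ln P-6\epsilon)+\frac{g'}g\Lambda-C\ln\ln N\ \ge\ (M+g'/g)\big(\ln P-6\epsilon-o(1)\big).$$

At the end of an epoch, (I2) and (I3) give $\mathbb E\|\nabla f(w_j)\|^2\le F_j\le N\exp(-\frac1g\sum_il_i)$. The server outputs the model of the last completed epoch. Epoch lengths do not depend on $K$, and $g\tau+5T=N(1+O(\ln^{-2}N))$. Therefore

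$$N\chi(\kappa)\ge\ln P-6\epsilon-o(1).$$

Use (12), and let $g\to\infty$ and $\epsilon\to0$ after $N\to\infty$. This proves the first assertion.

**Step 7: Time-shared feedback.** Let worker $n$ use $J_n$ broadcasts, and put $t_n=(1+J_n)/K$. Then $\sum_nt_n\le1+N/K$. Lemma 1 with $\mathcal W=\{n\}$ gives

$$[\![e_n]\!]^2\ge G\exp\big(-Kt_n\ln(1+s_n/t_n)\big).$$

The exponent is thus at most the maximum, over $t_n>0$ with $\sum_nt_n=1$, of $\min_nt_n\ln(1+s_n/t_n)$.

Let $\tilde t\le1/N$ be the geometric mean of the $t_n$. Bound the minimum by the geometric mean, and apply AM–GM to the logarithms. Using $\ln(1+x)\le\ln x+1/x$, we get

$$\min_nt_n\ln\Big(1+\frac{s_n}{t_n}\Big)\le\frac{\tilde t}N\sum_n\ln\Big(1+\frac{s_n}{t_n}\Big)\le\tilde t\Big(\ln\frac{\tilde s}{\tilde t}+\frac1{Ns_{\rm lo}}\Big).$$

For $Ns_{\rm lo}\ge e$, the right side increases on $(0,1/N]$. Evaluating it at $\tilde t=1/N$ completes the proof. ∎

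## References

[1] Y. Dong et al., "Accelerating wireless federated learning via Nesterov's momentum and distributed principle component analysis," arXiv:2303.17885, 2023.

[2] X. Wei and C. Shen, "Federated learning over noisy channels: Convergence analysis and design examples," arXiv:2101.02198, 2021.

[3] T. Sery, N. Shlezinger, K. Cohen, and Y. C. Eldar, "Over-the-air federated learning from heterogeneous data," arXiv:2009.12787, 2020.

[4] R. Zhang and W. Mou, "Federated learning over physical channels: Adaptive algorithms with near-optimal guarantees," arXiv:2509.02538, 2025.

[5] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222, 2021.

[6] P. Elias, "Channel capacity without coding," MIT RLE Quarterly Progress Report, 1956.

[7] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback—I," *IEEE Trans. Inf. Theory*, 1966.

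[8] M. Agarwal, D. Guo, and M. L. Honig, "Error exponent for Gaussian channels with partial sequential feedback," *IEEE Trans. Inf. Theory*, 2013.

[9] G. Kramer, "Feedback strategies for white Gaussian interference networks," *IEEE Trans. Inf. Theory*, 2002.

[10] E. Ardestanizadeh, M. A. Wigger, Y.-H. Kim, and T. Javidi, "Linear sum capacity for Gaussian multiple access channels with feedback," arXiv:1002.1781, 2010.

[11] Y. Wu, P. Minero, and M. Wigger, "Insufficiency of linear-feedback schemes in Gaussian broadcast channels with common message," arXiv:1307.5549, 2013.

[12] S. Jin, J. Li, S. Hara, and W. Chen, "Linear coding of LTI sources over vector Gaussian channels: A majorization approach," arXiv:2608.29511, 2026.

[13] T. M. Cover and S. Pombra, "Gaussian feedback capacity," *IEEE Trans. Inf. Theory*, 1989.

[14] K. Mishchenko, E. Gorbunov, M. Takáč, and P. Richtárik, "Distributed learning with compressed gradient differences," arXiv:1901.09269, 2019.

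[15] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," *ICML*, 2017.

[16] B. Woodworth and N. Srebro, "An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning," *NeurIPS*, 2021.

[17] Y. Nesterov, *Lectures on Convex Optimization*, 2nd ed. Springer, 2018.

[18] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[19] R. Hartshorne, *Algebraic Geometry*. Springer, 1977.
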